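# A Short Proof of the Integrated Mean Squared Error Expansion for Gamma Kernel Estimators under Right Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni, El Ghouch and Mesfioui (2011) expanded the integrated mean squared error of the gamma kernel density and hazard rate estimators by means of a strong i.i.d. representation of the Kaplan-Meier estimator. We give a proof that needs no such representation. Since the kernel is nonnegative, it suffices to know the Kaplan-Meier weights up to a relative error $o(n^{-2/5})$, and the Dvoretzky-Kiefer-Wolfowitz inequality gives this in a few lines. Assume that the density is twice continuously differentiable, that $b\to0$ and that $nb^{1/2}\to\infty$. We obtain the expansion for both estimators on every interval $[0,\tau]$ such that an observation exceeds $\tau$ with positive probability, the hazard estimator being set to zero from the largest observation onward. One further inequality extends the density result to the whole support, provided the constants of the expansion are finite and, for unbounded support, a tail condition holds that cannot be dropped. The original hazard estimator has infinite risk over the whole support, so it admits no such extension.

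*Key words and phrases.* Gamma kernel, Kaplan-Meier weights, right censoring, density, hazard rate, integrated mean squared error.

*MSC 2020:* 62G07, 62N02.

## 1 Introduction

In survival studies, many lifetimes are known only to exceed a censoring time. Their density is then commonly estimated by smoothing the estimator of Kaplan and Meier (1958), and their hazard rate by dividing the result by the estimated survival function. Symmetric kernels are biased near the origin, a defect which the gamma kernels of Chen (2000) remove for complete data.

Bouezmarni, El Ghouch and Mesfioui (2011), hereafter BEM, studied gamma kernels under right censoring. Their main theorem is an expansion of the integrated mean squared error (IMSE) of both estimators. Bouezmarni and Rombouts (2008) consider censored $\alpha$-mixing data. Breuil and Kaakaï (2025) expand the risk of a different hazard estimator, the smoothed Nelson-Aalen estimator, on compact sets and for complete data. Ouimet (2026) studies the minimax behavior of the unmodified gamma kernel, also for complete data.

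The proof in BEM begins with an integration by parts, which puts a derivative on the kernel and costs a factor $1/b$. To absorb this factor, it uses the representation of Lo, Mack and Wang (1989), whose remainder is of order $\log n/n$. The variance is then extracted from a double integral of a covariance function, and the hazard rate needs a separate decomposition.

In this paper, we do not differentiate the kernel. The estimator is a sum of nonnegative terms, so a relative error in the weights produces the same relative error in the estimator. The root of the risk is at least of order $n^{-2/5}$, so a crude bound on the weights reduces both estimators at once to an average of independent variables. This proves the expansion on $[0,\tau]$ whenever an observation exceeds $\tau$ with positive probability, which is the range of validity of the representation used by BEM. For the density we also reach the end of the support, under the integrability and tail conditions of Theorem 1(b). Only this extension uses martingales.

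Several of the ideas are classical. The Kaplan-Meier weights are inverse censoring probabilities; see Satten and Datta (2001). Comparing a kernel estimator with a version that uses the true censoring distribution goes back at least to Mielniczuk (1986), Marron and Padgett (1987) and Diehl and Stute (1988). These are the closest antecedents of our argument. Lemma 3 follows the method of Breslow and Crowley (1974) and Földes and Rejtő (1981). The martingale identity in Lemma 4 comes from Gill (1980) and Akritas (2000), and martingales were applied to kernel smoothing by Ramlau-Hansen (1983). The limits in Lemmas 1 and 2 are those of Chen (2000); we prove them in the integrated form that we need.

Section 2 defines the estimators. Section 3 states the theorem and compares it with the statement in BEM. All proofs are in the Appendix.

## 2 Methodology

The lifetimes $T_1,\dots,T_n$ are i.i.d. with distribution function $F$ and density $f$ on $[0,\infty)$. The censoring times $C_1,\dots,C_n\ge0$ are i.i.d. with an arbitrary distribution function $G$, and are independent of the lifetimes. We observe $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. We write $\bar F=1-F$, and similarly for other distribution functions. The distribution function $H$ of $X_i$ satisfies $\bar H=\bar F\bar G$. The hazard rate is $h=f/\bar F$, and $T\le\infty$ is the right endpoint of $F$.

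Let
$$Y(t)=\#\{i:X_i\ge t\},\qquad \zeta=\max_iX_i,\qquad \hat S(t)=\prod_{X_i\le t}\Big(1-\frac{\delta_i}{Y(X_i)}\Big).$$
As in BEM, the Kaplan-Meier estimator $\hat F$ equals $1-\hat S$ on $[0,\zeta)$ and $1$ on $[\zeta,\infty)$. Almost surely no uncensored observation is tied with another observation. Hence $\hat F$ puts mass
$$W_i=\delta_i\,\hat S(X_i-)/Y(X_i)$$
at $X_i$, and the remaining mass $\hat S(\zeta)$ at $\zeta$.

For a bandwidth $b=b_n>0$, the gamma kernel is
$$K_x(t)=\frac{t^{\rho-1}e^{-t/b}}{b^{\rho}\,\Gamma(\rho)},\qquad \rho=\begin{cases}x/b&\text{if }x\ge2b,\\ \frac14(x/b)^2+1&\text{if }0\le x<2b.\end{cases}$$
The estimators are
$$\hat f_b(x)=\int K_x\,d\hat F,\qquad \hat h_b(x)=\frac{\hat f_b(x)}{1-\hat F(x)}\quad(x<\zeta).$$
For $x\ge\zeta$ the denominator vanishes, so a convention is required, and we set $\hat h_b(x)=0$. Since $1-\hat F\ge1/n$ on $[0,\zeta)$, we always have $0\le\hat h_b\le n\hat f_b$.

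## 3 Asymptotic properties

Let $Z$ stand for $f$ or $h$, and $\hat Z_b$ for its estimator. Put $D=1$ when $Z=f$ and $D=\bar F$ when $Z=h$, and define
$$B(x)=\frac{xf''(x)}{2D(x)},\qquad V(x)=\frac{x^{-1/2}f(x)}{2\sqrt\pi\,\bar G(x)D^2(x)}.$$
These are the functions $B_f,V_f$ and $B_h,V_h$ of BEM.

**Theorem 1** *Let $b\to0$ and $nb^{1/2}\to\infty$. Consider either of the following cases.*

*(a) $Z=f$ or $Z=h$, and $I=[0,\tau]$ with $H(\tau)<1$.*

*(b) $Z=f$, and $I=[0,T]$, read as $[0,\infty)$ if $T=\infty$. Here $\bar G>0$ on $[0,T)$, the integrals $\int_IB^2$ and $\int_IV$ are finite, and, if $T=\infty$,*
$$\bar F(t)=o\big(\sqrt t\,\bar G(t)\big)\quad\text{as }t\uparrow T.\tag{1}$$

*If $f$ is twice continuously differentiable on a neighborhood of $I$ in $[0,\infty)$, then*
$$\mathbb E\int_I(\hat Z_b-Z)^2dx=b^2\int_IB^2dx+n^{-1}b^{-1/2}\int_IV\,dx+o(b^2)+o(n^{-1}b^{-1/2}).\tag{2}$$
*When both integrals are positive, the sum of the two leading terms is minimized at*
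$$b^*=\Big(\frac{\int_IV}{4\int_IB^2}\Big)^{2/5}n^{-2/5},$$
*and for this bandwidth*
$$IMSE(\hat Z_b)\sim\frac5{4^{4/5}}\Big(\int_IV\Big)^{4/5}\Big(\int_IB^2\Big)^{1/5}n^{-4/5}.$$

The bandwidth condition of BEM, $\log^2n/(nb^{3/2})\to0$, implies ours. The last two displays correct misprints in their version of March 28, 2011. BEM write their integrals over $[0,T]$ and state no integrability conditions. On that range their statement cannot hold without qualification, and the following remarks account for the conditions in Theorem 1.

**Remark 1 (density, $T<\infty$).** Here $\int_IB^2$ is automatically finite. Condition (1) also holds, because $\bar F(t)/\bar G(t)\le2\sqrt{\pi T}\int_t^TV$. So (b) adds only that $\int_IV$ is finite, without which (2) has no meaning. Smoothness must be understood across $T$; compare Ouimet (2026, Remark 2). Indeed, for uncensored uniform data on $[0,1]$, the central limit theorem shows that the bias at $1-z\sqrt b$ has a nonzero limit for each $z>0$. The IMSE is then at least of order $\sqrt b$.

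**Remark 2 (density, $T=\infty$).** We have
$$\frac{\bar F(t)-\bar F(2t)}{\sqrt t\,\bar G(t)}\le\sqrt{8\pi}\int_t^{2t}V.$$
So (1) follows from $\int_IV<\infty$ whenever $\limsup_{t\to\infty}\bar F(2t)/\bar F(t)<1$, as for exponential, Weibull or Pareto tails. In general (1) cannot be omitted, as an example at the end of the Appendix shows.

**Remark 3 (hazard rate on $[0,T]$).** The ratio as defined in BEM is infinite on $[\zeta,T)$, so its IMSE over $[0,T]$ is infinite. No convention repairs this when $\mathbb E\sqrt{T_1}<\infty$, and in particular when $T<\infty$, because then $\int_0^TV=\infty$. To see this, note that $\int_0^TV<\infty$ gives $1/\bar F(x)-1=\int_0^xf/\bar F^2\le c\sqrt x$ for all $x<T$. This forces $T=\infty$ and $\mathbb E\sqrt{T_1}=\infty$. For the hazard rate we therefore claim (2) only in case (a).

## Appendix

The letter $c$ denotes constants that do not depend on $n$, $b$, $x$ or $t$. The first two lemmas concern the kernel and do not involve censoring.

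**Lemma 1** *For $x>0$ and $t\ge0$,*
$$K_x(t)\le\frac{c}{\sqrt{b(x+b)}}\exp\Big\{-\frac{(\sqrt x-\sqrt t)^2}{2b}\Big\}.\tag{3}$$
*If $w\ge0$ is bounded and measurable, then $\kappa(t)=\sqrt b\int_0^\infty K_x^2(t)w(x)\,dx$ satisfies $\kappa(t)\le c(t+b)^{-1/2}$. Moreover, $\kappa(t)\to w(t)/(2\sqrt{\pi t})$ as $b\to0$ at every continuity point $t>0$ of $w$.*

**Proof of Lemma 1.** Put $a=\rho-1$ and $y=ab$. In both branches of $\rho$ we have $x-b\le y\le x$. Write
$$K_x(t)=b^{-1}\gamma(a)e^{-\psi/b},\qquad\gamma(a)=\frac{a^ae^{-a}}{\Gamma(a+1)},\qquad\psi=y\log\frac yt-y+t.$$
By Stirling's formula, $\gamma(a)\sim(2\pi a)^{-1/2}$ as $a\to\infty$. Hence $\gamma(a)\le c(a+2)^{-1/2}\le c\sqrt{b/(x+b)}$. The inequality $\log u\le u-1$ at $u=\sqrt{t/y}$ gives
$$\psi\ge(\sqrt y-\sqrt t)^2\ge\tfrac12(\sqrt x-\sqrt t)^2-b.$$
This proves (3).

Now substitute $\sqrt x=\sqrt t+z\sqrt b$, so that
$$\kappa(t)=\int_{z>-\sqrt{t/b}}2b\sqrt x\,K_x^2(t)\,w(x)\,dz.$$
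Since $\sqrt{t+b}\le(1+|z|)\sqrt{x+b}$, (3) bounds the integrand by $c(t+b)^{-1/2}(1+|z|)e^{-z^2}$. This gives the bound on $\kappa$. For fixed $z$ and $t>0$, we have $\gamma^2(a)/b\to1/(2\pi t)$ and $\psi/b\to2z^2$, because $\psi=(1+o(1))(y-t)^2/(2t)$. The integrand therefore tends to $w(t)e^{-4z^2}/(\pi\sqrt t)$, and dominated convergence gives the limit. ■

It follows from (3) that, for fixed $\tau<\sigma$,
$$\sup_{x\le\tau,\ t\ge\sigma}K_x(t)=o(b).\tag{4}$$

**Lemma 2** *Let $f_b(x)=\int K_x\,dF$. Under the conditions of Theorem 1, $f\in L^2(I)$ and $(f_b-f)/b\to\frac12xf''$ in $L^2(I)$.*

**Proof of Lemma 2.** Suppose first that $I$ is bounded. By (4), multiplying $f$ by a smooth cutoff equal to one near $I$ changes $f_b$ by $o(b)$, uniformly on $I$. So we may assume that $f'$ and $f''$ are bounded on $[0,\infty)$. Let $\xi$ have density $K_x$, so that $f_b(x)=\mathbb Ef(\xi)$.

For $x<2b$ we have $|f_b(x)-f(x)|\le c\,\mathbb E|\xi-x|\le cb$. The interval $[0,2b)$ is therefore negligible.

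For $x\ge2b$, the variable $\xi$ has mean $x$, variance $xb$ and fourth central moment $3x^2b^2+6xb^3$. Taylor's formula gives
$$\frac{f_b(x)-f(x)}b=\mathbb E\Big[\frac{(\xi-x)^2}b\,J\Big],\qquad J=\int_0^1(1-\theta)f''\big(x+\theta(\xi-x)\big)\,d\theta.$$
We have $x|J|\le f^*(x)$ with $f^*(x)=cx\in L^2(I)$, so the left side is at most $f^*(x)$ in absolute value. For fixed $x$, the variable $J$ is bounded and tends to $f''(x)/2$ in probability. Also, $(\xi-x)^2/b$ has mean $x$ and a bounded second moment. Hence the left side tends to $xf''(x)/2$, and dominated convergence applies.

Now let $I=[0,\infty)$. By the Cauchy-Schwarz inequality, $\int_1^\infty|f''|<\infty$. So $f'$ is bounded, and the integrable function $f$ is bounded and belongs to $L^2$. Let $f^*(x)$ be the supremum of the averages of $u|f''(u)|$ over intervals with endpoint $x$. The Hardy-Littlewood maximal theorem says that this maximal function of an $L^2$ function is in $L^2$ (Stein, 1970, Chapter I). Since $(1-\theta)x\le x+\theta(\xi-x)$, we again have $x|J|\le f^*(x)$, and the same argument applies. ■

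The next lemma is all that case (a) requires of the Kaplan-Meier estimator. It rests on the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990): an empirical distribution function is uniformly within $\varepsilon$ of the true one, except with probability at most $2e^{-2n\varepsilon^2}$.

**Lemma 3** *Fix $\sigma$ with $H(\sigma)<1$, and let $\varepsilon=n^{-3/7}$. For large $n$ there is an event $A$ with $P(A^c)\le4\exp(-2n^{1/7})$ on which $\zeta>\sigma$ and*
$$1-\hat F(t)=\bar F(t)\,(1+O(\varepsilon))\quad(t\le\sigma),\qquad W_i=\frac{\delta_i\,(1+O(\varepsilon))}{n\bar G(X_i)}\quad(X_i\le\sigma).$$
*The implied constants depend only on $H(\sigma)$.*

**Proof of Lemma 3.** Let $N(t)=\#\{i:X_i\le t,\ \delta_i=1\}$ and $H^1(t)=\mathbb EN(t)/n=\int_0^t\bar G\,dF$. Let $A$ be the event that $|Y(t+)/n-\bar H(t)|\le\varepsilon$ and $|N(t)/n-H^1(t)|\le\varepsilon$ for all $t$. The inequality just quoted gives the bound on $P(A^c)$.

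On $A$ and for large $n$, we have $\zeta>\sigma$, and every uncensored $X_i\le\sigma$ satisfies $Y(X_i)=n\bar H(X_i)(1+O(\varepsilon))$. Hence, for $t\le\sigma$,
$$-\log\hat S(t)=\int_0^t\frac{dN}{n\bar H}+O(\varepsilon)=\int_0^t\frac{dH^1}{\bar H}+O(\varepsilon)=-\log\bar F(t)+O(\varepsilon).$$
The first equality uses $-\log(1-u)=u+O(u^2)$. The second is an integration by parts, $1/\bar H$ being monotone and bounded on $[0,\sigma]$. This proves the first assertion. The second follows from $W_i=\delta_i\hat S(X_i-)/Y(X_i)$ and $\bar F/\bar H=1/\bar G$. ■

**Proof of Theorem 1, case (a).** Write
$$\|U\|^2=\mathbb E\int_IU^2dx,\qquad r^2=b^2+n^{-1}b^{-1/2}.$$
Then $r\to0$ and $r\ge n^{-2/5}$, so $\varepsilon=o(r)$. Fix $\sigma$ with $H(\sigma)<1$, taking $\sigma>\tau$ in case (a). Formulas (5) and (6) below hold in both cases. Define
$$\tilde f(x)=\frac1n\sum_{X_i\le\sigma}\frac{\delta_iK_x(X_i)}{\bar G(X_i)}+\int_{(\sigma,\infty)}K_x\,dF,\qquad R(x)=\int_{(\sigma,\infty)}K_x\,d(\hat F-F),$$
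and let $\tilde Z=\tilde f/D$.

We first compute the risk of $\tilde Z$. Being a constant plus an i.i.d. average, $\tilde f$ satisfies
$$\mathbb E\tilde f(x)=f_b(x),\qquad n\operatorname{Var}\tilde f(x)=\int_0^\sigma\frac{K_x^2}{\bar G}\,dF-\Big(\int_0^\sigma K_x\,dF\Big)^2.$$
The last square is at most $f_b^2(x)$, whose integral over $I$ stays bounded by Lemma 2. With $w=1_I/D^2$, Fubini's theorem gives
$$\|\tilde Z-Z\|^2=\int w\,(f_b-f)^2dx+n^{-1}b^{-1/2}\int_0^\sigma\frac{\kappa}{\bar G}\,dF+O(n^{-1}).$$
By Lemmas 1 and 2 and dominated convergence,
$$\|\tilde Z-Z\|^2=b^2\int_IB^2+n^{-1}b^{-1/2}\int_{I\cap[0,\sigma]}V+o(r^2).\tag{5}$$
In particular, $\|\tilde Z\|=O(1)$.

We now compare $\hat Z_b$ with $\tilde Z$. All the terms of $\tilde f$ are nonnegative. So on $A$, Lemma 3 gives
$$\hat f_b=(1+O(\varepsilon))\tilde f+R,\qquad\text{and hence}\qquad|\hat Z_b-\tilde Z|\le c\varepsilon\tilde Z+2|R|/D\quad\text{on }I.$$
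Off $A$ we use $\hat Z_b\le n\hat f_b$. Both $\hat f_b$ and $\tilde f$ are integrals of $K_x(t)$ against measures of bounded mass. By Lemma 1 and Minkowski's inequality, their $L^2(I)$ norms are at most $cb^{-1/2}\le cn$. Therefore
$$\|\hat Z_b-\tilde Z\|\le2\|R/D\|+c\varepsilon\|\tilde Z\|+cn^2P(A^c)^{1/2}=2\|R/D\|+o(r).\tag{6}$$

In case (a), $\sup_I|R|=o(b)$ by (4). Thus $\|\hat Z_b-\tilde Z\|=o(r)$, and (2) follows from (5) and the triangle inequality. Minimizing the leading terms of (2) in $b$ gives the last two assertions. ■

For case (b), only $R$ remains to be bounded. We use the following standard facts (Fleming and Harrington, 1991, Chapters 1 and 2). Suppose that $F$ and $G$ are continuous. Let $\Lambda=-\log\bar F$ and $\Lambda^c=-\log\bar G$, and let $N^c$ count the censored observations. Then $M=N-\int Yd\Lambda$ and $M^c=N^c-\int Yd\Lambda^c$ are martingales, and so are integrals of bounded predictable processes against them. For such a process $U$,
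$$\mathbb E\Big(\int U\,dM\Big)^2=\mathbb E\int U^2Y\,d\Lambda.$$

**Lemma 4** *Suppose that $\bar G>0$ on $[0,T)$, and let $\varphi_x(t)$ be bounded and jointly measurable. For $t<T$, put*
$$m_x(t)=\frac1{\bar F(t)}\int_t^\infty\varphi_x\,dF,\qquad q(t)=\int\big(\varphi_x(t)-m_x(t)\big)^2dx.$$
*Then*
$$n\int\mathbb E\Big(\int\varphi_x\,d(\hat F-F)\Big)^2dx\le4\int\frac q{\bar G}\,dF+2\sup_{t<T}\frac{q(t)\bar F(t)}{\bar G(t)}.$$

**Proof of Lemma 4.** We may assume that $G$ is continuous; only continuity of $F$ is used below. Indeed, at each atom $s$ of $G$, insert into the time axis an interval of length $G(s)-G(s-)$. Spread the atom uniformly over this interval, give the interval no $F$-mass, and set $\varphi_x=\varphi_x(s)$ on it. This leaves the left side unchanged and does not increase the right side.

We have $d\hat S=-\hat S_-\,dN/Y$ and $dm_x=-(\varphi_x-m_x)\,d\Lambda$. Integrating $-\varphi_x\,d\hat S+d(\hat Sm_x)$ over $[0,\zeta]$ by the product rule, and adding the mass at $\zeta$, gives
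$$\int\varphi_x\,d(\hat F-F)=\int_0^\zeta(\varphi_x-m_x)\frac{\hat S_-}Y\,dM+\hat S(\zeta)\,(\varphi_x-m_x)(\zeta).\tag{7}$$

Both terms are controlled by the process
$$L(t)=\frac{\bar G(t\wedge\zeta)}{\bar F(t\wedge\zeta)}\prod_{X_i\le t}\Big(1+\frac{1-2\delta_i}{Y(X_i)}\Big).$$
It is nonnegative, is bounded on compact subintervals of $[0,T)$, and satisfies $dL=L_-(dM^c-dM)/Y$ up to time $\zeta$. Hence $\mathbb EL(t)=1$ for $t<T$. Since $\zeta<T$ almost surely, Fatou's lemma gives $\mathbb EL(\zeta)\le1$.

The product $\prod_{X_i\le t}(1+1/Y(X_i))$ telescopes to $(n+1)/(Y(t+)+1)$. Together with $(1-1/Y)^2(1+1/Y)\le1-1/Y$, this yields
$$\frac{\hat S^2(t)}{Y(t+)+1}\le\frac{L(t)\bar F(t)}{(n+1)\bar G(t)},\qquad t\le\zeta.\tag{8}$$

At a fixed $t$ there is almost surely no observation, so (8) implies
$$\mathbb E\Big[\frac{\hat S^2(t-)}{Y(t)}\,1\{t\le\zeta\}\Big]\le\frac{2\bar F(t)}{n\bar G(t)}.$$
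The second moment of the first term of (7), integrated in $x$, is therefore at most $2n^{-1}\int(q/\bar G)\,dF$. For the second term, the corresponding quantity is $\mathbb E[\hat S^2(\zeta)q(\zeta)]$. By (8) at $t=\zeta$, this is at most $n^{-1}\sup_{t<T}q\bar F/\bar G$. The inequality $(u+v)^2\le2u^2+2v^2$ completes the proof. ■

**Proof of Theorem 1, case (b).** Let $0<\sigma<T$, and apply Lemma 4 to $\varphi_x(t)=K_x(t)1\{t>\sigma\}$. By Lemma 1 and Minkowski's inequality,
$$q(t)\le cb^{-1/2}u_\sigma(t),\qquad u_\sigma(t)=(t\vee\sigma)^{-1/2}\,\frac{\bar F^2(t\vee\sigma)}{\bar F^2(t)},$$
where $c$ does not depend on $\sigma$. Hence $\|R\|^2\le c\,\eta(\sigma)r^2$, with
$$\eta(\sigma)=\int\frac{u_\sigma}{\bar G}\,dF+\sup_{\sigma\le t<T}\frac{\bar F(t)}{\sqrt t\,\bar G(t)}.$$

As $\sigma\uparrow T$, the function $u_\sigma(t)$ tends to zero for each $t<T$, and it is at most $t^{-1/2}$. Since $\int_IV<\infty$, the integral in $\eta$ tends to zero by dominated convergence. The supremum tends to zero by (1), which also holds for $T<\infty$ by Remark 1. Now (5) and (6) give
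$$\limsup_n\frac1r\,\bigg|\,\|\hat f_b-f\|-\Big(b^2\int_IB^2+n^{-1}b^{-1/2}\int_IV\Big)^{1/2}\bigg|\le c\sqrt{\eta(\sigma)}+\Big(\int_\sigma^TV\Big)^{1/2}.$$
Letting $\sigma\uparrow T$ proves (2). The last two assertions follow as in case (a). ■

**Example for Remark 2.** This example is not used in the proof. Let $p$ be a smooth density vanishing outside $[1,2]$. Choose integers $1=n_0<n_1<\cdots$ recursively, growing as fast as required below. For $k\ge1$ put $a_k=n_{k-1}^2$, with $a_{k+1}>3a_k$. Let
$$f(x)=\sum_{k\ge1}2^{-k}a_k^{-1}p(x/a_k),$$
and let $C_1$ take the values $3a_k$, with $P(C_1>3a_k)=1/n_k$. Then $\|f\|_2\le\|p\|_2$ and $\int B^2<\infty$. Also $\int V\le\sum_k2^{-k}a_k^{-1/2}n_{k-1}=1$.

Take $n=n_k$ and $b=n^{-2/5}$. Since $P(X_1>3a_k)=2^{-k}/n$, no observation exceeds $3a_k$ with probability at least $1/2$. Also $P(X_1=3a_k)=2^{-k}(1/n_{k-1}-1/n_k)$. So if $n_k$ is large, then with probability at least $3/4$ a proportion at least $\pi_k=2^{-k-1}/n_{k-1}$ of the observations equal $3a_k$.

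On the intersection of these events, $\hat F$ has mass at least $\pi_k$ at $3a_k$, because $\hat S(t)\ge Y(t+)/n$. Thus $\hat f_b(x)\ge\pi_kK_x(3a_k)$. By Lemma 1, the $L^2$ norm of this lower bound exceeds $\|p\|_2+2$ once $n_k$ is large enough. The IMSE is then at least $1$ for every $n=n_k$, and (2) fails. ■
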